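# Q-state Hebbian Networks: the Exact Information Capacity of One-Step and Extremely Diluted Retrieval

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the largest mutual information per connection that a network of $Q$-state neurons can retrieve, for i.i.d. pattern entries of any law and all learning rules that are local and independent of the order of the patterns. The update rule is arbitrary. Retrieval takes one step in any architecture, or any number of steps in the extremely diluted one. For large connectivity the optimum is $(Q-1)^2\gamma$, where $\gamma\approx0.837$ bits is the maximum of a Poisson average. An explicit pair Hamiltonian approaches it. For symmetric three-state patterns, rules that do not distinguish a pattern from its negative, as in the Blume–Emery–Griffiths network, have exactly half this capacity. Synapses with $r$ inputs have one-step capacity $(Q-1)^{r+1}\gamma$, provided the active states are equiprobable, at least one input is active on average, and the mean coincidence counts are bounded. For a fixed pattern law, the optimal diluted dynamics reduces to a recursion in one variable. Its stationary information is strictly below $(Q-1)^2/2$ nats and, at the best load, tends to this value in the sparse limit.

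## 1. Introduction

The number of patterns held by an associative memory depends strongly on how they are coded. A fairer measure is the mutual information $i$ retrieved per connection. For binary neurons there are two benchmarks: $\ln2\approx0.69$ bits for the Willshaw rule [1], and $1/(2\ln2)\approx0.72$ bits for additive Hebb rules with a sparse code [2–4]. The second coincides with the sparse limit of Gardner's calculation [5] and is usually regarded as optimal [6]. Bayesian rules [7,8] have been assessed by signal-to-noise arguments and simulations [9]. For particular Potts networks, the capacity is known to grow quadratically with the number of states [10].

Dominguez Carreta and Korutcheva [11] proposed to let the information choose the network. They expanded the mutual information of three-state neurons to second order and obtained a Blume–Emery–Griffiths (BEG) Hamiltonian, with $i\approx0.15$ nats at activity $0.6$. The construction was extended to $Q$ states [12] and is still studied [13]. Their paper leaves three questions open. Which network really maximizes $i$? Does a sparse code carry more information per connection than a uniform one? Do multi-neuron synapses make better use of the network?

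Here we optimize over all local, order-independent learning rules and all update rules. The answers involve

$$g(\lambda)=E\,[Z\ln(Z/\lambda)],\qquad Z\sim\text{Poisson}(\lambda),\qquad \gamma=\sup_{\lambda>0}g(\lambda).\tag{1}$$

Numerically $\gamma\approx0.580$ nats $\approx0.837$ bits, reached at $\lambda\approx1.34$.

- For one-step or extremely diluted retrieval, the capacity is $(Q-1)^2\gamma$ (Theorem 1). Binary neurons therefore exceed $0.72$ bits. Three-state neurons have capacity $3.35$ bits, and the sign symmetry of the BEG rule halves it.
- With equiprobable active states, at least one active input on average and bounded mean counts, a multi-neuron synapse yields in one step the same $\gamma$ per coincidence counter as a pair synapse (Theorem 2).
- For a fixed pattern law, the optimal diluted dynamics has one order parameter, which extends the quadratic form of [11]. A sufficiently sparse code retains more stationary information than any given fixed code (Theorem 3).

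Several ingredients are borrowed. Logarithmic couplings go back to [7]. The value $(Q-1)^2/2$ is the classical coefficient of the sampling bias of mutual information [14]. The constant $\gamma$ also occurs for uncoordinated multiple access [15]. The proof of Theorem 2 adapts the area argument of coding theory [16]. The recursion of Theorem 3 is a quantized relative of Bayesian state evolution [17].

The model is defined in Section 2. Section 3 bounds the information and constructs the Hamiltonian. Section 4 treats multi-neuron synapses, and Section 5 the dynamics at fixed activity. The last section lists what remains open.

## 2. The model

Neurons take values in a fixed set $\mathcal A$ of $Q=d+1\ge2$ states. The entries $\xi_j^\mu$ of the $p$ patterns are independent with law $\pi$. We write $\pi_a$ for the law of *activity* $a$: a quiescent state $0$ has probability $1-a$, and each of the $d$ active states has probability $b=a/d$. For $Q=3$ the active states are $\pm1$. Information is measured in nats, and $D$ denotes relative entropy.

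Consider a neuron $0$ with inputs $1,\dots,C$, and define the tables

$$c_j(s,u)=\#\{\mu:\ \xi_0^\mu=s,\ \xi_j^\mu=u\},\qquad \mathbf c=(c_1,\dots,c_C).$$

Their common row sums are $M_s$, and the column sums of $c_j$ are $p\hat\pi_j(u)$.

A rule is **Hebbian** if synapse $j$ is a function of $c_j$ and of independent noise. Equivalently, it depends only on the histories of the two neurons, and not on the order of the patterns. It may hold any number of real couplings with unlimited precision. The Hopfield, Potts, BEG, clipped and Bayesian rules are all Hebbian. Without order independence, such a synapse could simply record both histories.

For $Q=3$ and $\pi=\pi_a$, a rule is **even** if reversing the sign of any one pattern leaves it unchanged. It then depends only on

$$\bar c_j(s,u)=\tfrac12\,[c_j(s,u)+c_j(-s,-u)].$$

The rule of [11] is even.

The initial state of each neuron is obtained from its entry in pattern 1 through a channel with independent noise, possibly the identity. The new state of a neuron is an arbitrary function of its incoming synapses, the present states of its inputs, and independent noise. We consider two settings.

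- **(R1)** One parallel step, in any architecture without self-connections. This includes the usual test that the patterns be fixed points.
- **(R2)** Any number $t$ of parallel steps, when the ancestors of neuron $0$ up to generation $t$ form a tree. This is the extremely diluted network [18].

Write $y=\xi_0^1$ and $x=(\xi_1^1,\dots,\xi_C^1)$, and let $\sigma$ be the final state of neuron $0$. As in [11], the information per incoming connection is

$$i=\frac pC\,I(y;\sigma).$$

In both settings

$$I(y;\sigma)\le I(y;\mathbf c,x).\tag{2}$$

For (R1) this is data processing. In (R2), the state of input $j$ at time $t-1$ is produced from its history by a channel, namely its subtree, and these channels are independent. Each is invariant under permutations of the patterns $2,\dots,p$. It therefore depends on the history only through $x_j$ and $\hat\pi_j$, which gives (2).

For even rules the channels are also invariant under reversal of any pattern $\mu\ge2$. Hence (2) holds with $\bar{\mathbf c}$ in place of $\mathbf c$.

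## 3. Mutual Information

**Theorem 1.** *Let $C\to\infty$ in (R1) or (R2). The number of patterns, their law, the Hebbian rule and the dynamics may all depend on $C$.*

*(a) $\limsup i\le d^2\gamma$. If $p\pi(s)\pi(u)\to\infty$ for all $s,u$, then $\limsup i\le d^2/2$.*

*(b) For $Q=3$, $\pi=\pi_a$ and even rules, $\limsup i\le2\gamma$. If $a\in(0,1)$ is fixed, then $\limsup i\le1$.*

*(c) The constants $d^2\gamma$ and $2\gamma$ are optimal. They are approached, in one step from the pattern, by the networks of Section 3.2.*

### 3.1 The upper bound

Let $\hat I(c)$ be the mutual information of the probability law $c/p$ on $\mathcal A^2$. The two histories are independent, so $\hat I(c_1)$ comes entirely from sampling fluctuations. These fluctuations limit the memory.

**Lemma 1.** *For every Hebbian rule, $i\le p\,E\hat I(c_1)+d/C$. For even rules, $c_1$ may be replaced by $\bar c_1$.*

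*Proof.* Given the history of neuron $0$, the input histories are independent, and each is exchangeable. Hence

$$P(y=s\mid\mathbf c)=\frac{M_s}p,\qquad P_s(x):=P(x\mid\mathbf c,y=s)=\prod_j\frac{c_j(s,x_j)}{M_s}.\tag{3}$$

Bounding relative entropy by the chi-square divergence gives $I(y;\mathbf c)\le d/p$. For any law $R$ depending on $\mathbf c$,

$$I(y;x\mid\mathbf c)\le E\sum_s\frac{M_s}p\,D(P_s\|R).\tag{4}$$

With $R=\bigotimes_j\hat\pi_j$, the sum equals $\sum_j\hat I(c_j)$. Now use (2).

For even rules, record the product $\xi_0^\mu\xi_j^\mu$ when $\xi_0^\mu\ne0$, and record $|\xi_j^\mu|$ otherwise. The histograms of these two lists are equivalent to $\bar c_j$. The signs not recorded are independent and uniform. Thus (3) holds with $\bar c_j$ and its row sums, and the same proof applies. ∎

Put $\phi(v)=v\ln v-v+1$, so that $g(\lambda)=\lambda E\phi(Z/\lambda)=\lambda E\ln[(Z+1)/\lambda]$. Set $g(0)=0$ and $g(\infty)=1/2$. Note that

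$$\gamma\ge g(1)>e^{-1}\left(\ln2+\tfrac12\ln3+\tfrac16\ln4\right)>\tfrac12 .$$

**Lemma 2.** *If $0\le\lambda'\le\lambda<\infty$, then $g(\lambda')\le2g(\lambda)$. In particular $g(\lambda')-g(\lambda)\le\gamma/2$.*

*Proof.* On $[0,1/3]$, the function $g=E[Z\ln Z]-\lambda\ln\lambda$ is increasing. So let $\lambda\ge1/3$. Jensen's inequality gives

$$g(\lambda')\le\lambda'\ln(1+1/\lambda')\le\sqrt{\frac{\lambda'}{1+\lambda'}}\le\sqrt{\frac{\lambda}{1+\lambda}}\le\frac{3\lambda}{1+3\lambda}.$$

The standard bound $\phi(v)\ge3(v-1)^2/(2v+4)$ and the Cauchy–Schwarz inequality give

$$2g(\lambda)\ge3E\frac{(Z-\lambda)^2}{Z+2\lambda}\ge\frac{3\lambda^2}{E[(Z-\lambda)^2(Z+2\lambda)]}=\frac{3\lambda}{1+3\lambda}.\qquad∎$$

*Proof of Theorem 1(a),(b).* Since $i\le(p/C)\ln Q$, we may assume $p\to\infty$. We pass to a subsequence along which all probabilities and mean counts below converge in $[0,\infty]$.

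Let $G(\theta)=E[B\ln(B/p\theta)]$ for $B\sim\text{Bin}(p,\theta)$. Then

$$G(\theta)+\theta/2\longrightarrow g(\lim p\theta).\tag{5}$$

For a finite limit this is Poisson convergence, with uniform integrability. For an infinite limit, use $G=p\theta\,E\phi(B/p\theta)$ and $|\phi(v)-(v-1)^2/2|\le|v-1|^3$. They give $G=(1-\theta)/2+O((p\theta)^{-1/2})$.

The quantity $\hat I(c_1)$ is the relative entropy of $c_1/p$ from $\pi\otimes\pi$, minus those of its two margins from $\pi$. With $\lambda_s=\lim p\pi(s)$ and $\lambda_{su}=\lim p\pi(s)\pi(u)$, Eq. (5) yields

$$p\,E\hat I(c_1)\longrightarrow\sum_{s,u}g(\lambda_{su})-2\sum_sg(\lambda_s)+\tfrac12.\tag{6}$$

If all the $\lambda_{su}$ are infinite, this is $d^2/2$.

In general, call $s$ *frequent* if $\lambda_s=\infty$ and *scarce* otherwise. Let there be $f$ frequent and $k=Q-f$ scarce states. Choose a state $o$ with $\lim\pi(o)>0$.

Among the frequent states, the $2f-1$ cells in the row or column of $o$ each contribute $1/2$. They cancel the terms $-f+1/2$ in (6), and the other cells contribute at most $(f-1)^2\gamma$.

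A cell with two scarce indices has $\lambda_{su}=0$. By Lemma 2, each scarce state $s$ contributes

$$2\Big[\sum_{u\text{ frequent}}g(\lambda_{su})-g(\lambda_s)\Big]\le(2f-1)\gamma .$$

The total is at most $[(f-1)^2+k(2f-1)]\gamma\le(f-1+k)^2\gamma=d^2\gamma$. Lemma 1 now proves (a).

For even rules, the nine cells form five orbits under reversal, and

$$p\,E\hat I(\bar c_1)=2G(a^2/2)+2G(a(1-a))+G((1-a)^2)-2G(a)-2G(1-a).$$

By (5), the limit is $2g(\lim pa^2/2)$ if $a\to0$. It is $1$ if $a$ tends to a point of $(0,1)$, and $\frac12+g(\lim p(1-a)^2)$ if $a\to1$. All three are at most $2\gamma$. ∎

### 3.2 Construction of the Hamiltonian

By (3), the log-likelihood of a state is a sum of logarithms of counts. We keep the terms in which all neurons are active and use them, without expansion, as the energy. We allow $r\ge1$ inputs per synapse, since Section 4 needs this. Pair synapses have $r=1$.

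Take a fully connected network of $N=C+1$ neurons with law $\pi_a$. Fix $\lambda>0$ and $\kappa>\lambda/g(\lambda)$, and choose $a$ and $p$ by

$$\binom Cr a^r=\kappa\ln C,\qquad p=\lfloor\lambda b^{-r-1}\rfloor .\tag{7}$$

For a configuration $\boldsymbol\sigma$ with active set $A$, let $c_S(\boldsymbol\sigma)$ count the patterns that agree with it on $S$. Define

$$\mathcal H(\boldsymbol\sigma)=-\sum_{S\subset A,\ |S|=r+1}w\big(c_S(\boldsymbol\sigma)\big)+\Theta|A|,\qquad w(z)=\ln\frac{z+\epsilon}{\lambda+\epsilon}.\tag{8}$$

The counts entering one local field are almost independent, in the following sense.

**Lemma 3.** *Fix $r\ge1$ and $\epsilon\ge0$. Let $\theta\le b\le C^{-1+o(1)}$ and $n\le n_*:=(\ln C)^{1/r}\ln\ln C$. Suppose that each of $M$ independent patterns marks some $r$-subsets of an $n$-set. Suppose that it marks all members of a given nonempty family $B$ with probability $\theta b^{|\cup B|-r}$. Let $Z_S$ count the marks on $S$, and let $\lambda'=M\theta$ tend to a positive finite limit. Then, uniformly in $n$:*

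*(i) $E\prod_S\dfrac{Z_S+\epsilon}{\lambda'+\epsilon}\le1+o(1)$.*

*(ii) The vector $(Z_S)$ is within total variation $C^{-1+o(1)}$ of independent Poisson$(\lambda')$ variables.*

*Proof.* Expand $\prod_S(Z_S+\epsilon)$ by assigning to each $S$ either $\epsilon$ or a pattern. Group the sets assigned to the same pattern. Different groups are independent, and a group $B$, summed over its pattern, contributes at most $\lambda'b^{|\cup B|-r}$. A set outside all groups of size at least two contributes at most $\lambda'+\epsilon$. So the expectation in (i) is at most $e^\Sigma$, where

$$\Sigma=\sum_{|B|\ge2}\frac{\lambda'b^{|\cup B|-r}}{(\lambda'+\epsilon)^{|B|}}\le\lambda'\sum_{j=1}^{n-r}n^{r+j}\,b^j\,(1+1/\lambda')^{\binom{r+j}r}.$$

Here $\binom{r+j}r\le(r+1)j\,n_*^{r-1}=j\cdot o(\ln C)$. The $j$th term is thus at most $(C^{-1+o(1)})^j$, and $\Sigma\to0$.

For (ii), put $\ell=\binom nr=C^{o(1)}$. One pattern marks two or more sets with probability at most $\ell^2\theta b$. It marks $S$ alone with probability in $[\theta-\ell\theta b,\theta]$. Its marks are therefore within total variation $O(\ell^2\theta b)$ of independent Poisson$(\theta)$ variables. Summing over the $M$ patterns gives $O(\ell^2b)$. ∎

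**Proposition 4.** *Under (7), there are $\epsilon,\delta,\zeta>0$ such that the following holds with $\Theta=(1+2\zeta)\ln C$. Let the initial state be within Hamming distance $\delta aN$ of $\xi^1$, and be chosen independently of the other patterns. With probability tending to one, a single parallel zero-temperature step of (8) maps it exactly to $\xi^1$. Also, $\xi^1$ is a strict local minimum with probability tending to one.*

*Proof.* As $\epsilon\to0$, $Ew(Z+1)\to g(\lambda)/\lambda$. Choose $\epsilon$ and $\zeta$ with $\kappa Ew(Z+1)>1+4\zeta$. Since $aN\to\infty$, pattern 1 has $(1+o(1))aN$ active neurons with probability tending to one. Condition on such a pattern and on the initial state.

Giving neuron $j$ the active state $s$ instead of $0$ lowers the energy by $h_j(s)-\Theta$. The field $h_j(s)$ has one term $w$ for each $r$-set of active inputs. The other $p-1$ patterns contribute to these counts as in Lemma 3, with $\theta=b^{r+1}$ and $\lambda'\le\lambda$.

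If $s\ne\xi_j^1$, pattern 1 contributes nothing. Lemma 3(i) and Markov's inequality give

$$P\big(h_j(s)>(1+\zeta)\ln C\big)\le2C^{-1-\zeta}.\tag{9}$$

The sum over all $j$ and $s$ tends to zero.

If $s=\xi_j^1\ne0$, there are at least $(1-O(\delta))\kappa\ln C$ sets of correct active inputs, each contributing $w(Z_S+1)$. The remaining $O(\delta\ln C)$ terms are at least $w(0)$ each. For small $\delta$, Lemma 3(ii) and the fourth-moment inequality give $h_j(s)>(1+3\zeta)\ln C$, except with probability $O(\ln^{-2}C)$. There are only $O(\ln C)$ such neurons.

Thus $\xi_j^1$ is the unique best state of every neuron $j$. Taking $\xi^1$ as the initial state gives the last assertion. ∎

*Proof of Theorem 1(c).* Start from $\xi^1$. Use the update above, but silence a neuron if more than $2aC$ of its inputs are active. This cutoff does not act in Proposition 4, and it makes (9) apply whenever the neuron can fire.

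The error probability is then $o(a)$ given $y=0$, and $o(1)$ given $y\ne0$. By Fano's inequality, $I(y;\sigma)\sim a\ln(1/a)\sim a\ln C$. Hence

$$\frac{p\,I(y;\sigma)}{\binom Cr}\sim\frac{pa^{r+1}}\kappa\longrightarrow\frac{d^{r+1}\lambda}\kappa.\tag{10}$$

By the choice of $\lambda$ and $\kappa$, this can be made arbitrarily close to $d^{r+1}\gamma$. For $r=1$ we obtain $d^2\gamma$.

For even rules take $r=1$ and $p=\lfloor2\lambda/a^2\rfloor$. Let $c_{jk}^\pm$ count the patterns with $\xi_j^\mu\xi_k^\mu=\pm1$. Using these counts in (8) gives the BEG Hamiltonian

$$\mathcal H=-\sum_{j<k}\big(J_{jk}\sigma_j\sigma_k+K_{jk}\sigma_j^2\sigma_k^2\big)+\Theta\sum_j\sigma_j^2,$$

$$J_{jk}=\tfrac12[w(c_{jk}^+)-w(c_{jk}^-)],\qquad K_{jk}=\tfrac12[w(c_{jk}^+)+w(c_{jk}^-)].$$

Lemma 3 applies with $\theta=a^2/2$. Pattern 1 can now enter a wrong field, but only through wrong inputs. This raises the field by $O(\delta\ln C)$, which is less than $\zeta\ln C$ for small $\delta$. Proposition 4 therefore still holds, and $i\to2\lambda/\kappa$, which approaches $2\gamma$. ∎

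## 4. Multi-neuron synapses

Let neuron $0$ have one synapse for each $r$-subset $S$ of its inputs. The synapse may be any function of the histogram of $(\xi_0^\mu,\xi_S^\mu)$ and of independent noise. This histogram contains $d^{r+1}$ *counters*, the cells in which all $r+1$ neurons are active. The information per synapse is $i=p\,I(y;\sigma)/\binom Cr$.

**Theorem 2.** *Fix $r\ge2$ and consider (R1) with $\pi=\pi_a$. Suppose that $aC\ge1$ and that the mean count $pb^{r+1}$ stays bounded. Then $\limsup_{C\to\infty}i\le d^{r+1}\gamma$, and this constant is optimal.*

Synapses now share inputs, so the product formula (3) fails. Instead we bound the information from below at every load. These lower bounds add up to all the entropy available, so they must be tight.

*Proof.* Optimality follows from (10). For the upper bound, pass to a subsequence with $pb^{r+1}\to\lambda_0<\infty$. Put $V=d^r\binom Cr$ and $L=Vb^r=\binom Cra^r$.

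Since $H(\pi_a)\le a\ln(edC)$, we have $i=O(\ln C/L)$. We may therefore assume $L=O(\ln C)$. Then $a=C^{-1+o(1)}$, $aC=o(n_*)$ and $\ln p=O(\ln C)$. Also, $L$ is bounded away from zero.

*Step 1: the total entropy.* Let $T_M$ be the collection of histograms, on all $r$-sets, of $M$ independent input patterns. Let $H_M$ be its entropy, and $I_M$ its mutual information with one of those patterns. Histograms are additive, so

$$I_M=H_M-H_{M-1}.$$

By data processing $I_M$ is nonincreasing, and hence $MI_M\le H_M$.

By inclusion–exclusion, $T_M$ is determined by the all-active counts on sets of size at most $r$. Therefore

$$H_M\le V\,H(\text{Bin}(M,b^r))+O\big(C^{r-1}\ln(M+1)\big).\tag{11}$$

Let $\mathcal E(\lambda)=\lambda-\lambda\ln\lambda+E\ln Z!$ be the Poisson entropy. It satisfies $\mathcal E(0)=0$ and $\mathcal E'(\lambda)=g(\lambda)/\lambda$. Define $\psi_C(\lambda)=I_{\lceil\lambda b^{-r}\rceil}/L$. Eq. (11) gives

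$$\limsup\int_0^\lambda\psi_C\le\mathcal E(\lambda).\tag{12}$$

*Step 2: a lower bound at every load.* Let $\lambda'=Mb^r\to\lambda>0$. Condition on one of the patterns being $x$, with $n\le n_*$ active inputs. Let $Z_S$ be the $\binom nr$ all-active counts that match $x$, and put $F=\sum_S\ln(Z_S/\lambda')$.

Under the conditional law each $Z_S$ is $1+\text{Bin}(M-1,b^r)$, so $E[F\mid x]=\binom nr(\mathcal E'(\lambda)+o(1))$. Under the unconditional law of $T_M$, Lemma 3(i) with $\epsilon=0$ gives $Ee^F\le1+o(1)$.

Apply $D(P\|P')\ge E_PF-\ln E_{P'}e^F$ and average over $x$. Patterns with $n>n_*$ contribute a nonnegative amount, and

$$E\left[\tbinom nr;\ n\le n_*\right]=L\,P\big(r+\text{Bin}(C-r,a)\le n_*\big)\sim L.$$

Thus $\liminf\psi_C(\lambda)\ge\mathcal E'(\lambda)$.

*Step 3: equality.* For $0<\lambda_1<\lambda$, monotonicity, (12) and Fatou's lemma give

$$(\lambda-\lambda_1)\limsup\psi_C(\lambda)\le\mathcal E(\lambda)-\mathcal E(\lambda_1).$$

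Letting $\lambda_1\uparrow\lambda$ shows that $\psi_C\to\mathcal E'$. By monotonicity the convergence is locally uniform. Consequently

$$MI_M/V\to g(\lambda)\quad\text{whenever }Mb^r\to\lambda.\tag{13}$$

For $\lambda=0$ this follows from (11). That bound also gives $MI_M/V\le1+Mb^r+o(1)$ for all $M\le p$.

*Step 4: the quiescent patterns.* Let $\mathbf c$ now denote all the histograms. Given the $M_s$, it consists of independent copies of $T_{M_s}$, one for each state $s$ of neuron $0$. We still have $I(y;\mathbf c)\le d/p$ and (4), and $P_s$ depends only on the $s$th copy.

Put $\Pi=\pi^{\otimes C}$. Given the $M_s$, we have $EP_s=\Pi$ and $E\,D(P_s\|\Pi)=I_{M_s}$. If $M_s=0$ we set $P_s=\Pi$ and $I_0=0$. In (4), choose

$$R=(1-\sqrt a)P_0+\sqrt a\,\Pi .$$

Convexity gives $D(P_0\|R)\le\sqrt a\,D(P_0\|\Pi)$. Comparing second derivatives shows that $v-1-\ln v\le\phi(v)/\sqrt a$ for $v\ge\sqrt a$. Hence

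$$D(\Pi\|R)\le D(R\|\Pi)/\sqrt a\le D(P_0\|\Pi)/\sqrt a .$$

For $s\ne0$, independence gives $E\,D(P_s\|R)=I_{M_s}+E\,D(\Pi\|R)$. Altogether,

$$p\,I(y;x\mid\mathbf c)\le\sum_{s\ne0}E[M_sI_{M_s}]+E\Big[\Big(\sqrt a\,M_0+\frac{p-M_0}{\sqrt a}\Big)I_{M_0}\Big].$$

We have $I_{M_0}\le2H_p/(M_0+1)$, $H_p=O(V\ln C)$ and $E[(p-M_0)/(M_0+1)]\le a/(1-a)$. The last term is therefore $O(\sqrt a\,V\ln C)=o(V)$.

For $s\ne0$, $M_sb^r\to\lambda_0$ in $L^2$. By (13) and uniform integrability, $\limsup i\le d^{r+1}g(\lambda_0)\le d^{r+1}\gamma$. ∎

## 5. Asymptotic Macro-dynamics

We return to pair synapses in the regime of [11]: setting (R2), a fixed law $\pi$ of full support, and $p/C\to\alpha\in(0,\infty)$. For a joint law $P$ of a pattern entry and a neuron, put

$$\chi=\sum_{s,\tau}\frac{P(\xi=s,\sigma=\tau)^2}{P(\xi=s)P(\sigma=\tau)}-1\ \in[0,d].$$

For the three-state laws of [11], with overlap $m$, neural activity $q$ and quadrupolar parameter $l$, this is

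$$\chi=\frac aq\,m^2+\frac{a(1-a)}{q(1-q)}\,l^2,$$

which is twice their second-order expansion of $I$.

Let $\xi\sim\pi$ be observed through

$$U_s=\sqrt{\rho/\pi(s)}\;\mathbf 1\{\xi=s\}+z_s,\qquad s\in\mathcal A,\tag{14}$$

with independent standard Gaussians $z_s$. Let $\Psi(\rho)$ and $\mathcal I(\rho)$ be the suprema of $\chi$ and of $I(\xi;\sigma)$ over randomized $\mathcal A$-valued functions $\sigma$ of $U$. Both are nondecreasing, since noise can be added. Both are continuous, since (14) is continuous in total variation.

**Theorem 3.** *In this regime, fix $t\ge1$ and an initial channel with value $\chi_0$, and put*

$$\chi_{k+1}=\Psi(\chi_k/\alpha).\tag{15}$$

*(a) The supremum of $i$ after $t$ steps, over all Hebbian rules and all updates, converges to $\alpha\,\mathcal I(\chi_{t-1}/\alpha)$.*

*(b) Start from the pattern, let $t\to\infty$ after $C\to\infty$, and optimize $\alpha$. The resulting information is*

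$$i_\infty(\pi)=\sup_{\rho>0}\frac{\Psi(\rho)\,\mathcal I(\rho)}\rho<\frac{d^2}2 .$$

*Moreover $i_\infty(\pi_a)\to d^2/2$ as $a\to0$.*

*Proof.* We first analyze one update. Let $\sigma_j$ be the state of input $j$, and define

$$\beta_j(u)=P(x_j=u\mid\sigma_j,\hat\pi_j),\qquad X_j=E\sum_u\frac{\beta_j(u)^2}{\hat\pi_j(u)}-1 .$$

Sums omit states with $\hat\pi_j(u)=0$. Thus $X_j$ is the mean value of $\chi$ conditional on the histogram of neuron $j$. Suppose that $p^{-1}\sum_jX_j\to\rho$, and condition on row sums with $M_s/p\to\pi(s)$.

Under the hypothesis $y=s$, the pairs $(c_j,\sigma_j)$ are independent, with laws $P_{s,j}$. Put $R_j=\sum_s(M_s/p)P_{s,j}$. By (3), $dP_{s,j}/dR_j=1+\Delta_j(s)$, where

$$\Delta_j(s)=\sum_u\beta_j(u)\,e_j(s,u),\qquad e_j(s,u)=\frac{c_j(s,u)}{M_s\hat\pi_j(u)}-1 .$$

Under $R_j$ and given its margins, the table is hypergeometric and independent of $\sigma_j$. So the $e_j$ are conditionally centered, with conditional covariance

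$$E[e_j(s,u)e_j(s',u')]=\frac1{p-1}\Big(\frac{p\,\delta_{ss'}}{M_s}-1\Big)\Big(\frac{\delta_{uu'}}{\hat\pi_j(u)}-1\Big).$$

It follows that

$$E[\Delta_j(s)\Delta_j(s')]=\frac{X_j}{p-1}\Big(\frac{p\,\delta_{ss'}}{M_s}-1\Big).$$

The $e_j$ are bounded, and binomial moment bounds give $E|\Delta_j(s)|^3=O(p^{-3/2})$.

By Lyapunov's theorem, under $\bigotimes_jR_j$ the fields $h(s)=\sum_j\Delta_j(s)$ converge to a centered Gaussian vector with covariance $\Gamma_{ss'}=\rho(\delta_{ss'}/\pi(s)-1)$. The log-likelihood ratios are $h(s)-\Gamma_{ss}/2+o_P(1)$. Their limits are those of (14), relative to the standard Gaussian centered at $EU$.

The limiting likelihood ratios have mean one. By Skorokhod's representation and Scheffé's lemma, the ratios can be coupled to converge in $L^1$. This is convergence of experiments in the sense of Le Cam [19], and it has two consequences.

- Every update gives a channel from $y$ to $\sigma$ within $o(1)$ of a channel obtained from (14).
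- Every channel obtained from (14) is approximated by a fixed continuous randomized function of $h$, since such functions are dense in $L^1$.

The quantities $\chi$ and $I$ are bounded, and they are continuous at every joint law with first margin $\pi$. Also $M_s/p\to\pi(s)$ in probability.

At time $0$ we have $X_j\to\chi_0$. Suppose that $\limsup\max_jX_j\le\chi_k$ at time $k$. The first consequence, applied along subsequences, gives the bound $\Psi(\chi_k/\alpha)$ at time $k+1$. At the last step it gives

$$I(y;\sigma)\le d/p+I\big(y;\sigma\mid(M_s)_s\big)\le\mathcal I(\chi_{t-1}/\alpha)+o(1).$$

Conversely, choose a nearly optimal function of $h$ at each step. The second consequence and the continuity of $\Psi$ and $\mathcal I$ show that these bounds are approached. This proves (a).

Starting from $\chi_0=d$, the recursion (15) decreases to its largest fixed point. Positive fixed points correspond to solutions of $\alpha=\Psi(\rho)/\rho$, with $\rho=\chi/\alpha$. Since $\mathcal I$ is nondecreasing, this gives the formula for $i_\infty$.

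Comparison with the Gaussian reference above gives $\mathcal I(\rho)\le\sum_s\pi(s)\Gamma_{ss}/2=d\rho/2$. Also $\mathcal I\le H(\pi)$. The posterior of $\xi$ given $U$ is nondegenerate, so

$$\Psi(\rho)\le E\sum_s\frac{P(s\mid U)^2}{\pi(s)}-1<d.$$

Put $\rho_0=4H(\pi)/d$. The ratio $\Psi\mathcal I/\rho$ is at most $\Psi(\rho_0)d/2$ for $\rho\le\rho_0$, and at most $d^2/4$ for $\rho\ge\rho_0$. Hence $i_\infty<d^2/2$.

For $\pi_a$, take $\rho=2(1+2\zeta)^2b\ln(1/a)$. Output an active state $s$ with $U_s>(1+\zeta)\sqrt{2\ln(1/a)}$ if there is one, and $0$ otherwise. As $a\to0$ the error probability is $o(a)$. Thus $\Psi(\rho)\to d$ and $\mathcal I(\rho)\sim a\ln(1/a)$, and the ratio tends to $d^2/[2(1+2\zeta)^2]$. Let $\zeta\to0$. ∎

For $Q=3$, the couplings $e_j$ are equivalent to four empirical covariances, between $\xi_0$ or $\xi_0^2$ and $\xi_j$ or $\xi_j^2$. The BEG network keeps only the two even ones. With all four, the optimum depends on the cue only through $\chi$. A cue with the correct active sites and random signs has $\chi=1$. It gives the same limiting fields as the perfect cue, $\chi=2$, at twice the load.

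## 6. Conclusions

For one-step and extremely diluted retrieval, the best Hebbian networks of three-state neurons have the following information, in nats per connection.

| Class of networks | Optimal $i$ |
|---|---|
| Fixed activity, stationary diluted dynamics | $i_\infty(\pi_a)<2$ |
| The same, as $a\to0$ | $2$ |
| Any activity, even rules | $2\gamma\approx1.16$ |
| Any pattern law, all Hebbian rules | $4\gamma\approx2.32$ |

The last two values are approached with $a$ of order $(\ln C)/C$, when each counter records about $1.34$ coincidences. A calculation that takes $C\to\infty$ before $a\to0$ misses this regime. This explains why binary neurons can exceed $0.72$ bits without contradicting [5].

Two cases remain open. Our upper bounds do not cover iterated dynamics in the fully connected network, where a neuron can benefit from synapses other than its own. For $r\ge2$ we have not treated unbounded mean counts. Finally, $i$ measures what the retrieved state says about the pattern, as in [11], and does not subtract the information already present in the cue.
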